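# The Multipliers of the Relaxed Bregman Method: A Sharp Convergence Criterion and the Role of Underrelaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual sequence of Bregman's method, in the relaxed form of De Pierro and Iusem, when the solution lies in the open zone of the objective. Suppose that near the solution the Bregman distance lies between multiples of the $q$th and $p$th powers of the Euclidean distance, where $1<p\le2\le q$. Under almost cyclic control, with relaxation parameters in $[\varepsilon,1]$, the multipliers converge for all such problems if and only if $q<p^2$. For $p<q$, the exact worst-case order of convergence or growth is found. For every fixed relaxation parameter, the multipliers can be unbounded with a strictly convex quartic objective. A related example shows that exact cyclic coordinate descent can diverge on a convex polynomial which has minimizers. On the other hand, if rows with small violations are skipped, strict underrelaxation makes the multipliers converge whenever the gradient is Hölder continuous near the solution. This last result is false for the unrelaxed method.

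**Key Words.** Bregman's method, row-action methods, relaxation, Lagrange multipliers, coordinate descent.

## 1. Introduction

Bregman's method (Refs. 1 and 2) treats the problem

$$\min f(x),\qquad \text{s.t. } Ax\le b,\quad x\in\bar S, \tag{1}$$

one row of the $m\times n$ matrix $A$ at a time. Here $f$ is a Bregman function with zone $S$. The method produces points $x^k$ and multipliers $z^k$. De Pierro and Iusem (Ref. 3) introduced relaxation parameters $\alpha_k$ and proved that $x^k$ tends to the solution $x^*$ when $\varepsilon\le\alpha_k\le1$.

Their theorem says nothing about $z^k$. If $x^*\in S$ and the rows of $A$ are independent, convergence of $z^k$ is immediate. In transportation and image reconstruction problems, however, the rows are usually dependent, and $z^k$ may drift along the kernel of $A^T$ while $x^k$ converges.

Dual convergence was proved by Iusem (Ref. 4) and by Luo and Tseng (Ref. 5) under second-order assumptions which force a linear rate. For separable costs, related results are in Refs. 6 and 7. Bolte and Pauwels (Ref. 8) built a smooth convex function, with infinitely many oscillations of curvature, on which exact coordinate descent does not converge. For semialgebraic functions, in contrast, bounded sequences of proximally regularized coordinate descent converge (Ref. 9). One might therefore expect the multipliers to converge at least for polynomial objectives. We show that they need not, determine how much degeneracy can be tolerated, and show that relaxation provides a remedy.

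Assume throughout that $x^*\in S$. Say that $f$ has type $(p,q)$ if it is locally smooth of order $p$ and uniformly convex of order $q$ (Definition 2.1). A continuous, positive-definite Hessian gives type $(2,2)$. Our results are as follows.

(a) Under the hypotheses of Ref. 3, if $f$ has type $(p,q)$ with $q<p^2$, the dual sequence has finite length and converges to an optimal multiplier (Theorem 4.1).

(b) For every pair with $q\ge p^2$ and every fixed $\alpha\in(0,2)$, there is a problem of type $(p,q)$ on which the cyclic method has unbounded multipliers. For $(p,q)=(2,4)$, the objective can be a quartic polynomial in three variables. For all $p<q$, the bounds on the multipliers in Theorem 4.1 are attained (Theorem 5.1).

(c) Exact cyclic coordinate descent can be unbounded on a convex polynomial of degree six in four variables which attains its minimum (Theorem 5.2).

(d) Suppose that rows whose violation is below a decreasing threshold are skipped, and that the others are used with $\varepsilon\le\alpha_k\le1-\varepsilon$. Then smoothness of any order $p>1$ suffices for dual convergence, with no condition on the order of convexity (Theorem 6.1). With $\alpha_k=1$, the same rule can fail even for a Lipschitz gradient (Theorem 6.2).

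Sections 2 and 3 contain the preliminaries and the algorithm. Statement (a) is proved in Section 4, statements (b) and (c) in Section 5, and statement (d) in Section 6. Section 7 discusses the scope of the results.

All norms are Euclidean. We write $u\lesssim v$ if $u\le Cv$ with $C$ independent of the iteration indices, and $u\asymp v$ if also $v\lesssim u$. For a number or vector $t$ and $s>0$, we put $[t]^s=\|t\|^{s-1}t$, with $[0]^s=0$.

## 2. Bregman Functions of Type $(p,q)$

Let $f$ be a Bregman function with open zone $S$, in the sense of Definition 2.1 of Ref. 3, and let

$$D(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle .$$

Besides strict convexity and continuous differentiability, we use two parts of that definition directly:

(B1) The sets $\{x'\in S: D(x,x')\le t\}$ are bounded.

(B2) If $\{u^k\}$ is bounded, $v^k\to v$, and $D(u^k,v^k)\to0$, then $u^k\to v$.

A differentiable, strictly convex $f$ on $\mathbb R^n$ with $f(x)/\|x\|\to\infty$ is a Bregman function with zone $\mathbb R^n$. For $C^2$ functions this is Theorem 5.1 of Ref. 3. In general, only (B1) needs comment. We have

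$$D(x,x')=f(x)+f^*(\nabla f(x'))-\langle x,\nabla f(x')\rangle,$$

and the conjugate $f^*$ grows superlinearly because $f$ is finite. So a bound on $D(x,x')$ bounds $\nabla f(x')$, and hence $x'$.

We assume that (1) is feasible and that its solution $x^*$ lies in $S$. The set of optimal multipliers

$$Z^*=\{z\ge0:\ A^Tz=-\nabla f(x^*),\ \langle z,b-Ax^*\rangle=0\}$$

is then a nonempty polyhedron.

**Definition 2.1.** Let $1<p\le2\le q<\infty$. The function $f$ is *smooth of order $p$* at $x^*$ if, for some $K>0$ and all $x,x'$ near $x^*$,

$$D(x,x')\le K\|x-x'\|^p. \tag{2}$$

It has *type $(p,q)$* at $x^*$ if, in addition, for all $x,x'$ near $x^*$,

$$D(x,x')\ge K^{-1}\|x-x'\|^q. \tag{3}$$

Inequality (2) holds if $\nabla f$ is Hölder continuous with exponent $p-1$ near $x^*$.

**Proposition 2.1.** Assume (2). There are a neighborhood $U$ of $x^*$ and $s_0\in(0,1]$ such that

$$\|\nabla f(x)-\nabla f(x')\|\le D(x,x')/s+Ks^{p-1}$$

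for all $x\in U$, $x'\in S$, and $0<s\le s_0$.

**Proof.** Let $g=\nabla f(x)-\nabla f(x')\neq0$ and $w=x-sg/\|g\|$. For small $U$ and $s_0$, inequality (2) applies to $w$ and $x$. Therefore,

$$0\le D(w,x')=D(x,x')+\langle g,w-x\rangle+D(w,x)\le D(x,x')-s\|g\|+Ks^p.\qquad\square$$

Call $(x,z)$ a *primal-dual pair* if $x\in S$, $z\ge0$, and $\nabla f(x)=-A^Tz$. Its *gap* is

$$G(x,z)=D(x^*,x)+\langle z,b-Ax^*\rangle\ge0 .$$

This is the difference between $f(x^*)$ and the Lagrangian at $(x,z)$.

**Proposition 2.2.** Every primal-dual pair satisfies

$$G(x,z)\le\langle z^*-z,Ax-b\rangle,\qquad z^*\in Z^*. \tag{4}$$

If (2) holds, there is a constant $C_0$ such that every such pair satisfies

$$\operatorname{dist}(z,Z^*)\le C_0\big(G(x,z)/s+s^{p-1}\big),\qquad 0<s\le s_0. \tag{5}$$

**Proof.** The right side of (4) equals

$$\langle\nabla f(x)-\nabla f(x^*),x-x^*\rangle+\langle z,b-Ax^*\rangle=G(x,z)+D(x,x^*).$$

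By Hoffman's theorem (Ref. 10), the distance to the solution set of a consistent linear system is at most a constant times the violation of that system. Hence,

$$\operatorname{dist}(z,Z^*)\le C\big(\|\nabla f(x)-\nabla f(x^*)\|+\langle z,b-Ax^*\rangle\big).$$

Now apply Proposition 2.1 to $x^*$ and $x$. $\square$

## 3. The Relaxed Method

Let $a^i\ne0$ be the rows of $A$, let $e^i$ be the coordinate vectors of $\mathbb R^m$, and put

$$\rho_i(x)=\langle a^i,x\rangle-b_i.$$

As in Ref. 3, we assume strong zone consistency: the Bregman projection of any $x\in S$ on a constraint hyperplane, or on a parallel hyperplane between it and $x$, lies in $S$.

The method starts at a primal-dual pair $(x^0,z^0)$. At iteration $k$ it uses the row $i=i(k)$ and sets

$$\nabla f(x^{k+1})=\nabla f(x^k)+c_ka^i,\qquad z^{k+1}=z^k-c_ke^i,\qquad c_k=\min\{z_i^k,\beta_k\}. \tag{6}$$

Here $\beta_k$ is the unique number which, used in place of $c_k$, gives

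$$\rho_i(x^{k+1})=(1-\alpha_k)\rho_i(x^k). \tag{7}$$

The control is *almost cyclic* with constant $r$: every row occurs in any $r$ consecutive iterations.

We call a step *full* if $c_k=\beta_k$, and *truncated* otherwise. Let $0\le\alpha_k\le1$. By Propositions 2.2 and 4.2–4.4 of Ref. 3, all iterates are primal-dual pairs, $c_k\rho_i(x^k)\le0$, and a truncated step satisfies

$$c_k=z_i^k,\qquad \rho_i(x^k)\le\rho_i(x^{k+1})<(1-\alpha_k)\rho_i(x^k)\le0. \tag{8}$$

Theorem 4.1 of Ref. 3 states that $x^k\to x^*$ if $0<\varepsilon\le\alpha_k\le1$ for all $k$.

Write $G_k=G(x^k,z^k)$. The next identity is a form of Eq. (17) of Ref. 3.

**Proposition 3.1.** If $0\le\alpha_k\le1$, then

$$G_k-G_{k+1}=D(x^{k+1},x^k)+|c_k|\,|\rho_{i(k)}(x^{k+1})|. \tag{9}$$

**Proof.** With $i=i(k)$, the definition of $D$ and (6) give

$$G_k-G_{k+1}=D(x^{k+1},x^k)+c_k\langle a^i,x^*-x^{k+1}\rangle+c_k(b_i-\langle a^i,x^*\rangle).$$

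The last two terms add up to $-c_k\rho_i(x^{k+1})$, which is nonnegative by (7) and (8). $\square$

## 4. Convergence Results

In this section, $0<\varepsilon\le\alpha_k\le1$, and $f$ has type $(p,q)$ at $x^*$ with $p<q$. Type $(2,2)$ is covered because it implies type $(2,3)$. Put

$$\gamma=\frac{q-p^2}{p(q-p)}. \tag{10}$$

We combine an ascent estimate with an error bound, in the manner of Ref. 5. Recursions with two exponents also appear in the theory of subspace correction (Ref. 11).

**Proposition 4.1.** We have $G_k\to0$, and $G_k^{q/p}\lesssim G_k-G_{k+r}$ for large $k$.

**Proof.** Let $\delta=G_k-G_{k+r}$, which tends to zero by (9). Let $z^*$ be the point of $Z^*$ nearest to $z^k$, and put $R=\|z^k-z^*\|$. Since $x^k\to x^*$, relations (3) and (9) give, for large $k$,

$$\|x^j-x^k\|\lesssim\delta^{1/q},\qquad k\le j\le k+r. \tag{11}$$

Fix a row $i$, and let $j$ be the first index in $[k,k+r)$ at which it is used. If that step is full, then (7), (11), and $\alpha_j\ge\varepsilon$ give $|\rho_i(x^k)|\lesssim\delta^{1/q}$. If it is truncated, then $c_j=z_i^k$ and $\rho_i(x^{j+1})\le0$, so (9) gives

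$$(z_i^*-z_i^k)\rho_i(x^{j+1})\le c_j|\rho_i(x^{j+1})|\le\delta .$$

Using (11) again, we obtain in both cases

$$(z_i^*-z_i^k)\rho_i(x^k)\lesssim\delta+R\,\delta^{1/q}.$$

Summing over $i$ and applying (4),

$$G_k\lesssim\delta+R\,\delta^{1/q}. \tag{12}$$

By (5) with $s=s_0$, the numbers $R$ are bounded. Hence, $G_k\to0$.

If $G_k=0$, the second assertion is trivial. Otherwise, for large $k$ we may take $s=G_k^{1/p}$ in (5), which gives $R\lesssim G_k^{1-1/p}$. Then (12) implies $G_k\lesssim\delta$ or $G_k^{1/p}\lesssim\delta^{1/q}$. Either inequality proves the assertion. $\square$

**Corollary 4.1.** $G_k\lesssim k^{-p/(q-p)}$.

**Proof.** We may assume that all $G_k$ are positive. Let $\sigma=q/p-1$. By convexity of $t^{-\sigma}$,

$$G_{k+r}^{-\sigma}-G_k^{-\sigma}\ge\sigma G_k^{-q/p}(G_k-G_{k+r}).$$

For large $k$, the right side is bounded below by a positive constant. Thus, $G_k^{-\sigma}$ grows at least linearly. $\square$

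**Theorem 4.1.** Let $x^*\in S$, and let $f$ have type $(p,q)$ at $x^*$, with $p<q$. Let the control be almost cyclic, and let $0<\varepsilon\le\alpha_k\le1$.

(i) If $q<p^2$, then $\sum_k\|z^{k+1}-z^k\|<\infty$, and there is $z^\infty\in Z^*$ with $\|z^k-z^\infty\|=O(k^\gamma)$.

(ii) If $q=p^2$, then $\|z^k\|=O(\log k)$.

(iii) If $q>p^2$, then $\|z^k\|=O(k^\gamma)$.

**Proof.** For large $j$ with $c_j\neq0$, apply Proposition 2.1 with $s=D(x^{j+1},x^j)^{1/p}$. Together with (9), it gives

$$|c_j|\lesssim(G_j-G_{j+1})^{1-1/p}.$$

By Hölder's inequality and Corollary 4.1,

$$\sum_{j=k}^{2k-1}|c_j|\lesssim k^{1/p}G_k^{1-1/p}\lesssim k^{1/p-(p-1)/(q-p)}=k^\gamma .$$

Since $\|z^{j+1}-z^j\|=|c_j|$, summation over dyadic blocks gives the three bounds. In case (i), the limit belongs to $Z^*$ by (5), because $G_k\to0$. $\square$

## 5. Problems with Divergent Multipliers

We show next that none of the three bounds can be improved. A *sweep* is one pass through the rows in cyclic order.

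**Theorem 5.1.** Let $1<p\le2\le q$, $p<q$, and $0<\alpha<2$. There is a Bregman function $f(\xi,\eta,\tau)$ with zone $\mathbb R^3$, of type $(p,q)$ at every point, with the following properties. Its minimizer subject to

$$\xi+\tau\le0,\qquad-\eta\le0,\qquad-\xi+\tau\le0,\qquad\eta\le0 \tag{13}$$

is the origin. For the cyclic method with $\alpha_k=\alpha$ and $z^0=0$, we have $x^k\to0$, and during the $N$th sweep both $z_2$ and $z_4$ increase by an amount $\asymp N^{\gamma-1}$. In particular, $\|z^k\|\to\infty$ if $q\ge p^2$.

If $p=2$, there is also an example in $\mathbb R^4$, with five pairwise nonparallel rows, in which three multipliers increase at this rate. If $(p,q)=(2,4)$, the objective in both examples can be a polynomial of degree four.

The idea is that $\xi$ alternates in sign between the first and third constraints, while $\tau$ decreases slowly. A coupling which vanishes at the solution transmits this oscillation to $\eta$. The rows acting on $\eta$ are then violated in every sweep.

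The proof uses three lemmas. To treat both examples together, let $\eta\in\mathbb R^d$, where either $d=1$, or $d=2$ and $p=2$. Choose unit vectors $w_0,\dots,w_d\in\mathbb R^d$, any $d$ of which are independent, and fix $g=w_0$. We take $b=0$ and the rows, in this order,

$$(1,0,1),\quad(0,w_0,0),\quad(-1,0,1),\quad(0,w_1,0),\ \dots,\ (0,w_d,0). \tag{14}$$

The signs of the $w_j$ will be adjusted later, with $g$ unchanged. Put

$$\ell=\frac{\alpha}{2-\alpha},\qquad \omega=1-[1-\alpha]^{p-1}\in(0,2),\qquad \nu=\frac{q(p-1)}p .$$

For a parameter $\kappa>0$ and for $\tau>0$, define scaled variables $X,Y,V$ by

$$\xi=\tau X,\qquad \eta=\kappa^{1/(p-1)}\tau^{q/p}\,Y,\qquad V=[Y]^{p-1}-Xg. \tag{15}$$

**Lemma 5.1.** For small $\kappa>0$, there are Bregman functions $f_\kappa$ with zone $\mathbb R^{d+2}$, of type $(p,q)$ at every point, such that

$$\frac{\partial_\xi f_\kappa}{\tau^{q-1}}\to[X]^{q-1},\qquad
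\frac{\nabla_\eta f_\kappa}{\kappa\tau^\nu}\to V,\qquad
\frac{\partial_\tau f_\kappa-\tau^{p-1}}{\tau^{q-1}}\to1 \tag{16}$$

as $\kappa,\tau\to0^+$, uniformly for $\ell/2\le|X|\le2\ell$ and bounded $Y$. If $(p,q)=(2,4)$, they can be quartic polynomials.

**Proof.** For $(p,q)=(2,4)$, take

$$f_\kappa=\tfrac12\|\eta-\kappa\tau\xi g\|^2+\tfrac14(\xi^2+\|\eta\|^2)^2+\tfrac12\tau^2+\tfrac14\tau^4. \tag{17}$$

Differentiation gives (16). Let $R^2=\xi^2+\|\eta\|^2$ and $\kappa\le1/2$. Then $\|\eta-\kappa\tau\xi g\|\le R(1+\tau^2)^{1/2}$. Hence, the second derivative of $f_\kappa$ in a direction $(\xi',\eta',\tau')$ is at least

$$R^2(\xi'^2+\|\eta'\|^2)+(1+\tau^2)\tau'^2-2\kappa R(1+\tau^2)^{1/2}|\xi'\tau'|,$$

which is at least $\frac12\{R^2(\xi'^2+\|\eta'\|^2)+\tau'^2\}$. Integration along segments gives strict convexity, and gives (3) with $q=4$ on bounded sets. Inequality (2) and superlinear growth are clear.

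For general $(p,q)$, choose a smooth function $H(X,W)$ with compact support in $\{X\ne0\}$, equal to $X\langle g,W\rangle$ when $\ell/3\le|X|\le3\ell$ and $\|W\|\le1$. Put

$$F=\frac{|\xi|^q}q+\frac{\|\eta\|^p}p+\frac{|\tau|^q}q,\qquad
h=\begin{cases}\tau^qH(\xi/\tau,\ \eta/\tau^{q/p}),&\tau>0,\\0,&\tau\le0,\end{cases}$$

and let $f_\kappa=F+|\tau|^p/p-\kappa h$. The function $h$ is $C^1$, and it is smooth away from the origin. Again, differentiation gives (16).

The linear maps $(\xi,\eta,\tau)\mapsto(\lambda\xi,\lambda^{q/p}\eta,\lambda\tau)$, $\lambda>0$, multiply both $F$ and $h$ by $\lambda^q$. Consider the compact section $\tau=1$ of the support of $h$. There $\nabla^2h$ is bounded, and $\nabla^2F$ is uniformly positive definite at the points with $\eta\neq0$. So, for small $\kappa$, the functions $F/2\pm\kappa h$ have positive-semidefinite Hessians wherever $\eta\ne0$. Being $C^1$, they are convex on every line not contained in $\{\eta=0\}$, and hence everywhere by continuity.

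It follows that the Bregman distance of $f_\kappa$ lies between $1/2$ and $3/2$ times that of $F+|\tau|^p/p$. This sum of powers is strictly convex, grows superlinearly, and has type $(p,q)$ at every point. The same is therefore true of $f_\kappa$. $\square$

In the limit $\kappa,\tau\to0$, the steps will act on $(X,V)$ as follows. For a row $(\sigma,0,1)$, with $\sigma=\pm1$,

$$X'=(1-\alpha)X-\sigma\alpha,\qquad V'=V,\qquad C=\sigma\big([X']^{q-1}-[X]^{q-1}\big). \tag{18}$$

For a row $(0,w,0)$,

$$X'=X,\qquad V'=V+Cw,\qquad C=-\omega\langle w,V+Xg\rangle. \tag{19}$$

**Lemma 5.2.** The composition $\Psi$ of (18) and (19) over one sweep is a contraction in some norm. Along the cycle through its fixed point, $X$ takes the values $\pm\ell$. The signs of the $w_j$ can be chosen so that $C<0$ at every step of this cycle.

**Proof.** The map $\Psi$ is affine, with a block triangular linear part. One diagonal block is $(1-\alpha)^2$. The other is the product of the matrices $I-\omega w_jw_j^T$. Each of these fixes the vectors orthogonal to $w_j$ and shortens all others. Since the $w_j$ span $\mathbb R^d$, the product has norm less than one. So the spectral radius is less than one, which proves the first assertion.

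At the fixed point, $X=\ell$. The first row changes it to $-\ell$, and the third changes it back. Both steps have $C=-2\ell^{q-1}$.

Let $C_j$ be the coefficient for the row $(0,w_j,0)$. Periodicity gives $\sum_jC_jw_j=0$. Suppose that all $C_j$ vanish. Then $V$ is constant along the cycle, and the rows $w_1,\dots,w_d$ give $V=-\ell g$. But then $C_0=2\omega\ell\langle w_0,g\rangle\ne0$, a contradiction. Since any $d$ of the $w_j$ are independent, no $C_j$ vanishes.

Finally, replacing $w_j$ by $-w_j$ changes the sign of $C_j$ and does not change $\Psi$. $\square$

We fix these signs. For $d=1$, they give $w_0=-w_1$, so that (14) is the system (13), after a reflection of $\eta$ if necessary.

**Lemma 5.3.** Take a full step for $f_\kappa$, with parameter $\alpha$, from a point with scaled variables $(X,V,\tau)$ to a point with scaled variables $(X',V',\tau')$. Write

$$\tau'=\tau+T\tau^{1+q-p}.$$

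Write its coefficient as $c=C\tau^{q-1}$ for a row $(\sigma,0,1)$, and as $c=C\kappa\tau^\nu$ for a row $(0,w,0)$. As $\kappa,\tau\to0^+$, the quantities $X',V',C$ tend to the values in (18) or (19). The quantity $T$ tends to $C/(p-1)$ in the first case and to $0$ in the second. The convergence is uniform for $(X,V)$ near the corresponding point of the cycle.

**Proof.** Regard $(X',Y',T,C)$ as unknowns in a bounded set, with $|X'|$ near $\ell$. Since $q>p$, we have $\tau'/\tau\to1$ and

$$\big((\tau')^{p-1}-\tau^{p-1}\big)/\tau^{q-1}\to(p-1)T.$$

Divide the three components of the gradient equation in (6) by the denominators in (16). Divide (7) by the scale of $\xi$ or $\eta$ in (15), according to the row. For a row $(\sigma,0,1)$, the resulting equations converge uniformly to

$$[X']^{q-1}-\sigma C=[X]^{q-1},\quad V'=V,\quad (p-1)T-C=0,\quad \sigma X'+1=(1-\alpha)(\sigma X+1).$$

For a row $(0,w,0)$, they converge uniformly to

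$$[X']^{q-1}=[X]^{q-1},\quad V'-Cw=V,\quad (p-1)T=0,\quad \langle w,Y'\rangle=(1-\alpha)\langle w,Y\rangle .$$

In each system, the left sides form a continuous injective function of the unknowns, and the solution is the one stated. For the second system, this uses the assumption that $d=1$ or $p=2$.

A continuous injective map has local Brouwer degree $\pm1$. Hence, along any sequence with $\kappa,\tau\to0$ and $(X,V)$ convergent, the exact equations have solutions tending to the solution of the limit system. The full step is unique, so these solutions are the full steps. Uniformity follows by compactness. $\square$

**Proof of Theorem 5.1.** Let $B$ be a small closed ball around the fixed point of $\Psi$, in the norm of Lemma 5.2. Then $\Psi$ maps $B$ into its interior. By Lemma 5.3, we can fix $\kappa$ and $\tau_0>0$ so small that a sweep of full steps, starting with $(X,V)\in B$ and $0<\tau\le\tau_0$, has the following properties:

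- it ends with $(X,V)\in B$ and $\tau>0$;
- it reduces $\tau$ by an amount $\asymp\tau^{1+q-p}$;
- all of its coefficients are negative, and $|c|\asymp\tau^\nu$ for the rows $(0,w_j,0)$.

Choose $x^0$ with $(X,V)\in B$ and $\tau=\tau_0$, and let

$$f(x)=f_\kappa(x)-\langle\nabla f_\kappa(x^0),x\rangle.$$

The linear term changes neither $D$ nor the full steps, and it makes $(x^0,0)$ a primal-dual pair. Since all $\beta_k$ are negative, no step of (6) is truncated.

Let $\tau_N$ be the value of $\tau$ after $N$ sweeps. Then $\tau_{N+1}^{p-q}-\tau_N^{p-q}\asymp1$, so $\tau_N\asymp N^{-1/(q-p)}$ and $x^k\to0$. In the $N$th sweep, the multiplier of each row $(0,w_j,0)$ increases by an amount

$$\asymp N^{-\nu/(q-p)}=N^{\gamma-1}.$$

Finally, $-\nabla f(0)=\lim A^Tz^k$ belongs to the closed cone $A^T\mathbb R^m_+$, and all constraints are active at the origin. So the origin is the solution. $\square$

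**Observation 5.1.** Slater's condition does not restore convergence when $q\ge p^2$. Replace the second constraint of (13) by another copy of $\eta\le0$, subtract $\eta$ from $f$, and start with $z^0=(0,\frac12,0,\frac12)$. The new system has strictly feasible points.

As long as no step is truncated, the primal sequence is unchanged. In each sweep, the multiplier of the copy used first decreases and that of the other increases. If $\tau_0$ is small, the increments are small and $z_2+z_4$ stays near $1$. Exchange the two copies in the order of the sweep whenever the decreasing multiplier has fallen below $1/4$. This control is almost cyclic, and no step is truncated. Since the increments are not summable, $z_2$ oscillates forever between about $1/4$ and $3/4$.

The same mechanism can be built into the dual function.

**Theorem 5.2.** The polynomial

$$Q(u,v,t)=u^2+u^4+t^4+t^6+v^6+u^2t^2+t^4v^2+\tfrac1{20}t^3uv$$

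is strictly convex and has its minimum at the origin. For suitable starting points, exact cyclic coordinate minimization of

$$P(z)=Q(z_1-z_3,\ z_2+z_4,\ z_1+z_3)$$

generates an unbounded sequence.

**Proof.** Without the last term of $Q$, the diagonal entries of the Hessian are

$$d_u=2+12u^2+2t^2,\quad d_v=30v^4+2t^4,\quad d_t=12t^2+30t^4+2u^2+12t^2v^2.$$

The nonzero off-diagonal entries satisfy

$$|4ut|\le\tfrac13(d_ud_t)^{1/2},\qquad |8t^3v|\le\tfrac25(d_vd_t)^{1/2}.$$

The $(i,j)$ entry of the Hessian of $t^3uv$ is at most $\frac32(d_id_j)^{1/2}$ in absolute value. Since $\frac13+\frac25+\frac9{40}=\frac{23}{24}$, scaled diagonal dominance gives

$$\nabla^2Q\succeq\tfrac1{24}\operatorname{diag}(d_u,d_v,d_t).$$

Thus, $Q$ is strictly convex, and $\nabla Q(0)=0$.

Suppose that $t>0$ is small, $|u|\le3t^3$, and $|v|\le t^2$. If $u$ and $t$ are changed by $O(t^3)$, then at the new point

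$$Q_u=2u+o(t^3),\qquad Q_t=4t^3+o(t^3),$$

uniformly as $t\to0$. Minimization in $z_1$ solves $Q_u+Q_t=0$ along the direction $(1,0,1)$, and therefore gives $u=(-2+o(1))t^3$. Likewise, minimization in $z_3$ gives $u=(2+o(1))t^3$. Minimization in $z_2$ or $z_4$ solves

$$6v^5+2t^4v+t^3u/20=0,$$

and gives $v=-(1+o(1))u/(40t)$.

Start with small $t>0$, $u=2t^3$, and $v=-t^2/20$. The assumed bounds then persist. Each sweep reduces $t$ by $(8+o(1))t^3$ and increases $z_2$ by $(1/10+o(1))t^2$. After $N$ sweeps, $t^2\sim1/(16N)$ and $z_2\sim(\log N)/160$. $\square$

Every coordinate minimization in this example has a unique solution. It shows that the positive-definiteness assumption on the Hessian in Ref. 5 cannot be replaced by strict convexity, even for polynomials.

## 6. Underrelaxation with a Threshold

The last term of (9) vanishes for a full unrelaxed step. Under strict underrelaxation, it controls the length of every step taken on a row with a substantial violation. We therefore take only such steps. The use of a decreasing threshold is borrowed from the threshold Jacobi method (Ref. 12).

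Define the *violation* of row $i$ at $(x,z)$ to be $|\rho_i(x)|$ if $z_i>0$, and $\max\{\rho_i(x),0\}$ if $z_i=0$.

**Threshold Rule.** Start with any $\theta>0$ and an almost cyclic control with constant $r$. If the violation of the current row is less than $\theta$, set $\alpha_k=0$, so that nothing changes. Otherwise, call the step *active* and perform (6) with a positive $\alpha_k$. After $r$ consecutive inactive iterations with the same $\theta$, replace $\theta$ by $\theta/2$.

The rule uses one row at a time and requires no knowledge of $p$ or $K$.

**Theorem 6.1.** Let $x^*\in S$, and let $f$ be smooth of some order $p>1$ at $x^*$. Apply the threshold rule, with $0<\varepsilon\le\alpha_k\le1-\varepsilon$ in the active steps. Then $x^k\to x^*$, $\sum_k\|z^{k+1}-z^k\|<\infty$, and $z^k$ converges to a point of $Z^*$.

**Proof.** Call the iterations with a given value of $\theta$ a *phase*. We first show that every phase ends.

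By (9) and (B1), the sequence $\{x^k\}$ is bounded and $D(x^{k+1},x^k)\to0$. Applying (B2) to convergent subsequences gives $x^{k+1}-x^k\to0$. A full active step changes a residual by at least $\varepsilon\theta$, so a phase contains only finitely many such steps. After the last one, each active step of the phase sets a positive multiplier to zero, and no multiplier increases. At most $m$ further active steps occur, and the phase ends.

At the end $(x,z)$ of a phase, all violations are less than $\theta$. Hence, for every $z^*\in Z^*$ and every $i$,

$$(z_i^*-z_i)\rho_i(x)\le\theta|z_i^*-z_i| .$$

By (4) and (5),

$$G(x,z)\le\sqrt m\,C_0\,\theta\,\big(G(x,z)/s+s^{p-1}\big).$$

For small $\theta$, we may take $s=2\sqrt m\,C_0\theta$. This gives $G(x,z)\lesssim\theta^p$.

The next phase has threshold $\theta/2$. By (7) and (8), each of its active steps satisfies

$$|\rho_{i(k)}(x^{k+1})|\ge(1-\alpha_k)|\rho_{i(k)}(x^k)|\ge\varepsilon\theta/2 .$$

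By (9), the sum of the $|c_k|$ over that phase is at most

$$2G(x,z)/(\varepsilon\theta)\lesssim\theta^{p-1}.$$

The thresholds decrease geometrically, so $\sum_k|c_k|<\infty$.

We have also shown that $G_k\to0$. By (5), the limit of $z^k$ lies in $Z^*$. Finally, $D(x^*,x^k)\to0$, so (B2) shows that $x^*$ is the only cluster point of $\{x^k\}$. $\square$

Theorem 6.1 covers all the objectives of Theorem 5.1 above. It also covers every twice continuously differentiable, strictly convex function of superlinear growth, which is the class singled out in Section 5 of Ref. 3. We now show that underrelaxation is essential to it.

**Theorem 6.2.** There are a Bregman function with zone $\mathbb R^2$ and Lipschitz gradient, three consistent constraints, and a starting pair for which the cyclic method with $\alpha_k=1$ has unbounded multipliers. The same holds under the threshold rule, with $r=3$ and $\alpha_k=1$ in the active steps.

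**Proof.** We prescribe the iterates and then interpolate. The spiral is inspired by Ref. 8, and the interpolation by conjugation follows Ref. 13.

*The iterates.* Let $n_k$ be unit vectors at mutual angles of $120^\circ$, indexed modulo three. For $k\ge k_0$, with $k_0$ large, put

$$h_k=\frac1{k\log k},\qquad \Phi(h)=\int_0^h\frac{ds}{\log(1/s)},\qquad \lambda_k=\Phi'(h_k).$$

Then $\Phi''\ge1$ on $(0,h_{k_0}]$, $\lambda_k\ge h_k$, and $\Phi(h_k)-\Phi(h_{k+1})\asymp h_k^2$. Define $x^k=\lambda_kn_k$, and define $y^k$ by

$$\langle n_k,y^k\rangle=h_k,\qquad\langle n_{k+1},y^k\rangle=h_{k+1}.$$

Thus, $\langle n_{k+2},y^k\rangle=-h_k-h_{k+1}$ and $\|y^k\|\asymp h_k$. We claim that, for some $\mu>0$ and all $j,k\ge k_0$,

$$E_{jk}:=\Phi(h_j)-\Phi(h_k)-\langle x^k,y^j-y^k\rangle\ge\mu\|y^j-y^k\|^2. \tag{20}$$

If $j\equiv k$, then $E_{jk}\ge\frac12(h_j-h_k)^2$. This suffices, because convexity of the decreasing sequence $\{h_k\}$ gives $|h_{j+1}-h_{k+1}|\le|h_j-h_k|$. If $j+1\equiv k$, then

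$$E_{jk}\ge\tfrac12(h_{j+1}-h_k)^2+\Phi(h_j)-\Phi(h_{j+1}).$$

If $j+2\equiv k$, then

$$E_{jk}\ge\tfrac12(h_j-h_k)^2+2\lambda_kh_j.$$

In the last two cases, $h_j^2+h_k^2\lesssim E_{jk}$. This proves (20).

*The function.* The function

$$\Gamma(y)=\sup_k\big\{\Phi(h_k)+\langle x^k,y-y^k\rangle+\tfrac\mu2\|y-y^k\|^2\big\}$$

is finite and $\mu$-strongly convex. Each $y^j$ is isolated among the $y^k$, and the quadratics are uniformly Lipschitz on bounded sets. So (20) shows that $\Gamma$ coincides with the $j$th quadratic near $y^j$.

Consequently, $\Gamma^*$ has a Lipschitz gradient and grows superlinearly. Moreover, $\nabla\Gamma^*(x^j)=y^j$, and $\nabla^2\Gamma^*=I/\mu$ on a ball around $x^j$. Take these balls disjoint. Let $\chi_j$ be a smooth function supported in the interior of the $j$th ball and equal to one near $x^j$.

It remains to obtain strict convexity. Choose a strictly increasing Lipschitz function $\phi$ on $[0,\infty)$, with $\phi(0)=0$, whose values $\phi(\lambda_j)$ are so small that each function

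$$\psi_j(x)=\phi(\lambda_j)\,\chi_j(x)\,\langle n_j,x-x^j\rangle$$

has Hessian of norm at most $1/(2\mu)$. Subtracting finitely many $\psi_j$ from $\Gamma^*$ preserves convexity, with a uniform Lipschitz bound on the gradient. Both properties pass to the limit. Therefore,

$$f(x)=\Gamma^*(x)-\sum_j\psi_j(x)+\int_0^{\|x\|}\phi(s)\,ds$$

is strictly convex, has a Lipschitz gradient, and grows superlinearly. By construction, $\nabla f(x^j)=y^j$.

*The constraints.* Let $a^{k+1}$ be orthogonal to $n_{k+1}$, with $\langle a^{k+1},n_k\rangle=1$. This defines three rows, which positively span the plane. The constraints $\langle a^i,x\rangle\le0$ have the origin as their only solution, and $x^{k_0}$ belongs to a primal-dual pair. We have

$$y^{k+1}=y^k-(h_k+h_{k+1}+h_{k+2})\,a^{k+1},\qquad\langle a^{k+1},x^{k+1}\rangle=0 .$$

So $\{x^k\}$ is the sequence of the unrelaxed cyclic method. All its coefficients are negative, and their sum diverges because $\sum h_k=\infty$. Hence, the multipliers are unbounded.

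At $x^k$, the residuals of the next three rows are $\lambda_k$, $-\lambda_k$, and $0$. If the threshold rule skips the first of these rows, it skips all three, halves $\theta$, and returns to the first. It therefore takes the same active steps. $\square$

## 7. Final Remarks

The condition $q<p^2$ is necessary and sufficient for dual convergence on the whole class of problems of type $(p,q)$. An individual problem may have convergent multipliers without it, as happens whenever its rows are independent. For objectives with a locally Lipschitz gradient, the critical order of convexity is four, and a polynomial fails exactly at that order. For locally strongly convex objectives, the critical order of smoothness is $\sqrt2$.

The objectives in Theorem 5.1 are not separable, and they depend on $\alpha$. We have not constructed one objective which fails for all $\alpha$. The positive results assume almost cyclic control and a solution in the open zone, and Theorem 6.1 also assumes smoothness of some order $p>1$.

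Theorems 6.1 and 6.2 show that the relaxation of Ref. 3 can affect more than the speed of the method. With the same objective, constraints, and rule for choosing rows, the multipliers converge for every fixed $\alpha\in(0,1)$ and are unbounded for $\alpha=1$.
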